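# Second-order criticality with the true Hessian in Augmented Lagrangian subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order Augmented Lagrangian methods of PHR (Powell-Hestenes-Rockafellar) type test the curvature of their subproblems on a matrix that overestimates the Hessian. This test may accept a global maximizer. We ask whether the true Hessian can be used instead, and show that the answer depends on the constraint set. For inequality and semidefinite constraints on a box, with bounded data and Lipschitz second derivatives, a deterministic method finds an approximately stationary point at which every generalized Hessian is almost positive semidefinite on the current face. It needs $O(\sqrt m\,(\varepsilon_{\rm grad}^{-3/2}+\varepsilon_{\rm hess}^{-3}))$ evaluations, where $m$ is the number of inequalities or the order of the matrix, and polynomially many arithmetic operations and eigenvalue decompositions. If the nonpositive orthant is replaced by a general polyhedron, the task is PLS-hard, even for a quadratic objective, an affine constraint map and inverse-polynomial tolerances.

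**Key words:** Nonlinear programming, Augmented Lagrangians, second-order conditions, generalized Hessians, evaluation complexity, local search.

## 1 Introduction

This paper deals with the subproblems that are solved at each outer iteration of a PHR Augmented Lagrangian method. They consist of minimizing, on a compact box $\Omega\subset\mathbb R^n$, a function

$$F(x)=f_0(x)+\frac12\sum_{j=1}^m [f_j(x)_+]^2, \tag{1}$$

where $f_0,\dots,f_m$ are twice continuously differentiable. The Hessian of $F$ may jump where some $f_j$ vanishes. So, a method that aims at second-order points must decide which matrix is to be tested.

Andreani, Birgin, Martínez and Schuverdt [1] introduced for this purpose the $\varepsilon$-Hessian

$$\nabla^2_\varepsilon F(x)=\nabla^2f_0(x)+\sum_{j=1}^m f_j(x)_+\nabla^2f_j(x)+\sum_{f_j(x)\ge-\varepsilon}\nabla f_j(x)\nabla f_j(x)^T. \tag{2}$$

Let $g_P(x)=P_\Omega(x-\nabla F(x))-x$, and let $\mathcal S(x)$ be the subspace of the variables that are not at their bounds. The box-constraint solver of [1] stops when

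$$\|g_P(x)\|\le\varepsilon_{\rm grad}\quad\text{and}\quad d^THd\ge-\varepsilon_{\rm hess}\|d\|^2\ \text{ for all } d\in\mathcal S(x), \tag{3}$$

with $H=\nabla^2_{\varepsilon_{\rm fun}}F(x)$. Finite termination is proved there for $\varepsilon_{\rm fun}>0$, assuming that $F$ has finitely many second-derivative discontinuities on each segment (Assumption A of [1]).

The matrix (2) counts the curvature of all the nearly active terms, even when they are never positive together. As a consequence, the test can hold at the global maximizer of a strongly concave quadratic (Example 1 below). On the other hand, a step along negative curvature of the true Hessian may immediately activate a new term and produce almost no decrease. Is the overestimation the price of an efficient method, or can the Hessian of $F$ itself be reached?

Let $\partial^2F(x)$ be the generalized Hessian [11], that is, the convex hull of the limits of $\nabla^2F(y)$ as $y\to x$.

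- We say that $x\in\Omega$ is *$(\varepsilon_{\rm grad},\varepsilon_{\rm hess})$-critical* if (3) holds for **every** $H\in\partial^2F(x)$.
- We say that it is *weakly critical* if the first inequality of (3) holds and, for each $d\in\mathcal S(x)$, the second one holds for **some** $H\in\partial^2F(x)$.

The sum in (1) is the squared distance from $(f_1(x),\dots,f_m(x))$ to the nonpositive orthant. In the same way, a constraint $c(x)\in\mathcal P$, with $\mathcal P$ closed and convex, leads to

$$F(x)=f_0(x)+\tfrac12\operatorname{dist}(c(x),\mathcal P)^2. \tag{4}$$

We will see that the answer depends on $\mathcal P$.

For the orthant and the semidefinite cone, with bounded data and Lipschitz second derivatives, critical points are found with polynomial work. The evaluation bound has the same exponents as in cubic regularization of smooth functions (Theorem 1). For the orthant, the tolerance $\varepsilon_{\rm fun}$ can even be taken *negative*, and the order of the admissible negative value is sharp (Example 2).

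For polyhedra given by explicit inequalities, finding even a weakly critical point is PLS-hard at inverse-polynomial tolerances (Theorem 2). This holds with $f_0$ quadratic and $c$ affine, both with polynomially bounded coefficients.

Later research on the method of [1] weakened the constraint qualifications [2, 3] and enlarged the class of subproblems [6]. For general functions with Lipschitz gradients, Guan and So [9] give a randomized polynomial method for Goldstein second-order stationarity. In that notion the curvature test is applied to the convex hull of the Hessians on a ball of prescribed radius (see also [15]). They also prove a negative result for deterministic oracle algorithms [10]. Kontogiannis, Panageas and Pollatos [14], following Hollender and Zampetakis [12], prove PLS-hardness of second-order stationarity for functions with Lipschitz Hessians. Their tolerances are exponentially small, and for such functions inverse-polynomial tolerances are attainable [17]. We know of no earlier polynomial method for criticality of (1) in the sense above, and of no hardness result for (4) at inverse-polynomial tolerances.

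Several of our tools are borrowed. Smoothing the positive part is classical [8]; what matters here is to smooth it from one side only. The outer iteration combines cubic regularization [18] with a composite model, as in [7]. The hardness proof uses the recursive doubling of Savitch [19] and a folding device known from [4, 24]. Its discrete step is in the spirit of the inapproximability theorem of Skopalik and Vöcking [22].

The paper is arranged as follows. Section 2 contains the method and its complexity. Section 3 applies it to the Augmented Lagrangian algorithm of [1]. Section 4 is devoted to polyhedra. Two examples are given in Section 5, and open questions in Section 6.

**Notation**

- $\|\cdot\|$ is the Euclidean norm of vectors and the Frobenius norm of the values of $A$ below. Hessians and other derivatives carry the induced operator norms.
- For a symmetric matrix $X$ and a real function $\varphi$, the matrix $\varphi(X)$ is obtained by applying $\varphi$ to the eigenvalues. In particular, this defines $X_+$.
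- $P_\Omega$ is the Euclidean projection on $\Omega$.

## 2 Second-Order Method with the True Hessian

We treat the orthant and the semidefinite cone together. In this section,

$$F(x)=f_0(x)+\tfrac12\|A(x)_+\|^2, \tag{5}$$

where $A(x)$ is a symmetric matrix of order $m\ge1$. The function (1) is the *diagonal case* $A=\operatorname{diag}(f_1,\dots,f_m)$.

**Assumption L.** The functions $f_0$ and $A$ are twice continuously differentiable on a neighborhood of $\Omega$. On $\Omega$, these functions and their first and second derivatives are bounded by $K\ge1$, and the second derivatives are $K$-Lipschitz. The diameter of $\Omega$ is at most $K$.

Given $\varepsilon_{\rm grad},\varepsilon_{\rm hess}\in(0,1]$, we define

$$\varepsilon=\min\{\varepsilon_{\rm grad},\varepsilon_{\rm hess}\},\qquad \delta=\frac{\varepsilon}{8K\sqrt m}.$$

The idea is to let the curvature of $\frac12t_+^2$ start slightly *late*. Let $\zeta(t)=0$ for $t\le1$, $\zeta(t)=3(t-1)^2-2(t-1)^3$ on $[1,2]$, and $\zeta(t)=1$ for $t\ge2$. Let $\phi$ vanish on $(-\infty,\delta]$ and satisfy $\phi''(t)=\zeta(t/\delta)$. Put $\omega(t)=\frac12t_+^2-\phi(t)$. Then $\omega$ is convex, $\omega(0)=0$, and

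$$0\le\omega'\le2\delta,\qquad 0\le\phi'(t)\le t_+,\qquad 0\le\phi''\le1,\qquad|\phi'''|\le2/\delta. \tag{6}$$

We define

$$\Theta(X)=\operatorname{tr}\phi(X),\qquad\Phi(x)=f_0(x)+\Theta(A(x)).$$

**Proposition 1.** *The function $\Theta$ has three continuous derivatives, and*

$$\|\nabla\Theta(X)\|\le\|X\|,\qquad\|D^2\Theta(X)\|\le1,\qquad\|D^3\Theta(X)\|\le2/\delta.$$

*Proof.* Since $\phi$ is $C^3$, so is $\Theta$ [21], and $\nabla\Theta(X)=\phi'(X)$. In an eigenbasis of $X$, the Daleckii-Krein formulas [5, Section V.3] read

$$D^2\Theta(X)[E,E]=\sum_{i,j}\phi'[\lambda_i,\lambda_j]E_{ij}^2,\qquad D^3\Theta(X)[E,E,E]=2\sum_{i,j,l}\phi'[\lambda_i,\lambda_j,\lambda_l]E_{ij}E_{jl}E_{li},$$

where brackets denote divided differences. By (6), these differences are bounded by $1$ and $1/\delta$, respectively. Finally, $\sum|E_{ij}E_{jl}E_{li}|\le\|E\|^3$. $\square$

The matrix (2) bounds the curvature of $F$ from above. The next proposition shows that $\nabla^2\Phi$ almost bounds it from below.

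**Proposition 2.** *For all $x\in\Omega$ and $H\in\partial^2F(x)$,*

$$\|\nabla F(x)-\nabla\Phi(x)\|\le\varepsilon/4,\qquad H\succeq\nabla^2\Phi(x)-(\varepsilon/4)I.$$

*In the diagonal case, the last inequality also holds for $H=\nabla^2_{-\delta}F(x)$.*

*Proof.* We have $F-\Phi=\Xi\circ A$, where $\Xi(X)=\operatorname{tr}\omega(X)$ is convex and has gradient $\omega'(X)$ [16]. By (6), $\|\omega'(X)\|\le2\delta\sqrt m=\varepsilon/(4K)$. This gives the first inequality.

By convexity,

$$\Xi(A(z))\ge\Xi(A(y))+\langle\omega'(A(y)),A(z)-A(y)\rangle,$$

with equality at $z=y$. Therefore, if $\nabla F$ is differentiable at $y$,

$$\nabla^2F(y)-\nabla^2\Phi(y)\succeq-\frac{\varepsilon}{4K}\|D^2A(y)\|\,I.$$

Taking limits and convex combinations, we obtain the second inequality.

In the diagonal case,

$$\nabla_{-\delta}^2F-\nabla^2\Phi=\sum_j\omega'(f_j)\nabla^2f_j+\sum_{f_j\ge\delta}(1-\phi''(f_j))\nabla f_j\nabla f_j^T.$$

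The first sum has norm at most $\varepsilon/4$, and the second is positive semidefinite. $\square$

The Hessian of $\Phi$ has a Lipschitz constant of order $1/\delta$. To avoid paying for this in evaluations, we keep $\Theta$ inside the model. Let $T_0$ and $T$ be the second-order Taylor polynomials of $f_0$ and $A$ at $x$, and let $\Psi_x=T_0+\Theta\circ T$.

**Proposition 3.** *There are $\kappa,L\ge1$, which are polynomials in $K$ alone, with the following properties. For all $x,y\in\Omega$, with $s=\|y-x\|$, we have at $y$:*

$$|\Phi-\Psi_x|\le\kappa s^3,\qquad\|\nabla\Phi-\nabla\Psi_x\|\le\kappa s^2,\qquad\|\nabla^2\Phi-\nabla^2\Psi_x\|\le\kappa(s+s^3/\delta). \tag{7}$$

*Moreover, on $\Omega$, the model $M_x(y)=\Psi_x(y)+2\kappa\|y-x\|^3$ is bounded by $L$, its gradient is $L$-Lipschitz, and its Hessian is $(L/\delta)$-Lipschitz.*

*Proof.* The errors of $T_0$ and $T$ in value, first derivative and second derivative are at most $Ks^3$, $Ks^2$ and $Ks$. Since $s\le K$, the polynomial $T$ and its derivatives are bounded on $\Omega$ by a polynomial in $K$. By the chain rule,

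$$D(\Theta\circ A)[d]=\langle\nabla\Theta(A),DA[d]\rangle,$$

$$D^2(\Theta\circ A)[d,d]=D^2\Theta(A)[DA[d],DA[d]]+\langle\nabla\Theta(A),D^2A[d,d]\rangle.$$

Replace $A$ by $T$, one factor at a time, and use Proposition 1. Only the factor $D^2\Theta$ produces $1/\delta$, and it comes multiplied by $\|A-T\|\le Ks^3$. This proves (7). The same formulas, applied to $T$ at two points, give the bounds on $M_x$. $\square$

**Algorithm 2.1 (Main Algorithm)**

Let $x^0\in\Omega$ and set $k\leftarrow0$.

**Step 1.** *Minimize the model.* Apply Algorithm 2.2 to $M_{x^k}$, starting from $x^k$. Call the result $x^{k+1}$.

**Step 2.** *Stopping criterion.* If $x^{k+1}$ is $(\frac34\varepsilon_{\rm grad},\frac34\varepsilon_{\rm hess})$-critical for $\Phi$, stop. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

**Algorithm 2.2 (Internal Algorithm)**

The model $M$ and the point $y\in\Omega$ are given. Let $\eta_1=\varepsilon_{\rm grad}/4$ and $\eta_2=\varepsilon_{\rm hess}/4$.

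**Step 1.** *First-order step.* Compute $p=P_\Omega(y-\nabla M(y))-y$. If $\|p\|>\eta_1$, set $y\leftarrow y+p/L$ and repeat Step 1.

**Step 2.** *Negative-curvature step.* If no unit vector $d\in\mathcal S(y)$ satisfies $d^T\nabla^2M(y)d<-\eta_2$, return $y$. Otherwise, take such a $d$ with $\nabla M(y)^Td\le0$. Let $t$ be the largest number in $[0,\eta_2\delta/L]$ for which $y+td\in\Omega$. Set $y\leftarrow y+td$ and go to Step 1.

The count of boundary steps in the following lemma is the one used in [17].

**Lemma 1.** *Algorithm 2.2 never increases $M$. It returns an $(\eta_1,\eta_2)$-critical point of $M$ after $O\big(n(L^2\eta_1^{-2}+L^3\delta^{-2}\eta_2^{-3})\big)$ steps.*

*Proof.* Since $\nabla M(y)^Tp\le-\|p\|^2$, a first-order step decreases $M$ by at least $\eta_1^2/(2L)$. A negative-curvature step changes $M$ by at most

$$-\frac{\eta_2t^2}{2}+\frac{Lt^3}{6\delta}\le-\frac{\eta_2t^2}{3}.$$

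If $t<\eta_2\delta/L$, the dimension of $\mathcal S(y)$ decreases. Hence there are at most $n$ consecutive steps of this last kind. The bound follows from $|M|\le L$. $\square$

**Theorem 1.** *Suppose that Assumption L holds. Algorithm 2.1 stops at an $(\varepsilon_{\rm grad},\varepsilon_{\rm hess})$-critical point $x$ of (5) after*

$$O\Big(\sqrt m\,\big(\varepsilon_{\rm grad}^{-3/2}+\varepsilon_{\rm hess}^{-3}\big)\Big)$$

*evaluations of $f_0$, $A$ and their first two derivatives, where the constant is a polynomial in $K$. The number of arithmetic operations and symmetric eigenvalue decompositions is polynomial in $n$, $m$, $K$ and $1/\varepsilon$. In the diagonal case, $x$ also satisfies (3) with $H=\nabla^2_{\varepsilon_{\rm fun}}F(x)$ for every $\varepsilon_{\rm fun}\ge-\delta$.*

*Proof.* Let $s=\|x^{k+1}-x^k\|$. Since $M_{x^k}(x^{k+1})\le M_{x^k}(x^k)=\Phi(x^k)$, we deduce from (7) that

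$$\Phi(x^{k+1})\le\Phi(x^k)-\kappa s^3.$$

At $x^{k+1}$, the gradients of $\Phi$ and $M_{x^k}$ differ by at most $7\kappa s^2$. Their Hessians differ by at most $13\kappa s+\kappa s^3/\delta$. The projection is nonexpansive. Therefore, if the algorithm does not stop, either the first quantity exceeds $\varepsilon_{\rm grad}/2$ or the second exceeds $\varepsilon_{\rm hess}/2$. Thus,

$$s^3\ge\min\Big\{\Big(\frac{\varepsilon_{\rm grad}}{14\kappa}\Big)^{3/2},\Big(\frac{\varepsilon_{\rm hess}}{52\kappa}\Big)^{3},\frac{\delta\,\varepsilon_{\rm hess}}{4\kappa}\Big\}.$$

The oscillation of $\Phi$ on $\Omega$ is at most $3K^2$. By Young's inequality, $1/(\varepsilon\,\varepsilon_{\rm hess})\le\varepsilon_{\rm grad}^{-3/2}+\varepsilon_{\rm hess}^{-3}$. This proves the bound on the number of iterations.

Algorithm 2.2 evaluates only the model, so each iteration requires one evaluation. The bound on the work follows from Lemma 1. The properties of the final point follow from Proposition 2 and the monotonicity of (2) with respect to $\varepsilon$. $\square$

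## 3 Application to an Augmented Lagrangian Method

Consider the minimization of $f(x)$ subject to $h(x)=0$, $g(x)\le0$ and $x\in\Omega$, where $f$, $h$ and $g$ have Lipschitz second derivatives. For multiplier estimates $\lambda^k$, $\mu^k\ge0$ and a penalty parameter $\rho_k$, the PHR function is (1) with

$$f_0=f+\frac{\rho_k}{2}\Big\|h+\frac{\lambda^k}{\rho_k}\Big\|^2,\qquad f_j=\frac{\mu_j^k+\rho_kg_j}{\sqrt{\rho_k}}.$$

Step 1 of Algorithm 3.1 of [1] asks for a point $x^k$ that passes the test (3), with positive tolerances that tend to zero. Define $\widehat\lambda^k=\lambda^k+\rho_kh(x^k)$ and $\widehat\mu^k=(\mu^k+\rho_kg(x^k))_+$.

**Corollary 1.** *That step can be executed by Algorithm 2.1, without Assumption A of [1]. The resulting iterates satisfy*

$$d^T\Big(\nabla^2f(x^k)+\sum_i\widehat\lambda_i^k\nabla^2h_i(x^k)+\sum_j\widehat\mu_j^k\nabla^2g_j(x^k)\Big)d\ge-(\varepsilon_{\rm hess})_k\|d\|^2$$

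*for every $d\in\mathcal S(x^k)$ that is orthogonal to all the $\nabla h_i(x^k)$ and to those $\nabla g_j(x^k)$ for which $\widehat\mu_j^k>0$.*

*Proof.* By Theorem 1, the test holds for every $\varepsilon_{\rm fun}\ge-\delta$. For the directions $d$ of the statement, the left-hand side equals $d^T\nabla^2_{-\delta}F(x^k)d$. $\square$

So the generated sequence is one of those analyzed in [1], and constraints with null multiplier estimates no longer restrict the tested directions. We do not claim a stronger condition at the limit points, because a positive estimate may tend to zero.

## 4 General Polyhedral Sets

In this section $\Omega=[-1,1]^n$ and $F$ is given by (4). The function $f_0$ is quadratic, $c$ is affine, and $\mathcal P$ is a polyhedron defined by linear inequalities. All the data are rational.

The class PLS of local search problems was introduced in [13]. We reduce from *Local Max-Cut*: given a graph with nonnegative integer weights, find a cut that cannot be enlarged by moving one vertex. This problem is PLS-complete [20].

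A polyhedron with few facets can make the Hessian of $F$ oscillate at exponentially small scales. We will give each Boolean variable its own scale. A bounded Hessian then detects only those changes that are large in comparison with the weights attached to that variable. So we first show that local search remains hard under this restriction.

For a polynomial $Q(s)=\sum_Tw_T\prod_{i\in T}s_i$ on $\{-1,1\}^n$, put $\deg_i=\sum_{T\ni i}|w_T|$. We say that $s$ is *$\beta$-stable* if, for every $i$, flipping $s_i$ decreases $Q$ by at most $\beta\deg_i$.

**Lemma 2.** *From an instance of Local Max-Cut one can compute in polynomial time a polynomial $Q$ of degree at most four and a polynomially bounded integer $C$, such that every $4C^{-7}$-stable point contains a locally optimal cut among its coordinates.*

*Proof.* Let the total weight be smaller than $2^{\bar k}$. For a cut $u$, let $\nu(u)=2^{\bar k}$ if $u$ is locally optimal, and let $\nu(u)$ be its weight otherwise. Define the relations

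$$R_k(u,u'):\qquad\nu(u')\ge\min\{\nu(u)+2^k,\,2^{\bar k}\}.$$

Let $S(u)$ be the first improving neighbor of $u$, or $u$ itself if there is none. Three facts are immediate:

- $R_0(u,S(u))$ always holds.
- $R_{k-1}(u,u')$ and $R_{k-1}(u',u'')$ imply $R_k(u,u'')$.
- $R_{\bar k}(u,u')$ implies that $u'$ is locally optimal.

Iterated addition and comparison have circuits of logarithmic depth [23]. Therefore, we can construct Boolean formulas of polynomial size for each $R_k$ and for each bit of $S$. Each gate has at most two inputs and is read by at most one other gate.

We assign one bit to each gate, and give the gate a weight equal to one plus its distance from the output. The *error* of a formula is the total weight of the gates whose bits disagree with the values computed from their immediate inputs. Flipping the bit of such a gate lowers the error by at least one.

The variables are bits in $\{0,1\}$, arranged in levels.

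- Level $0$ contains a cut $X_0$ and the gates for $S(X_0)$. Their outputs form a cut $Z_0$, and their total error is $E_0$. We fix $z_0=1$.
- Level $k\in\{1,\dots,\bar k\}$ contains three cuts $X_k,Y_k,Z_k$, two bits $y_k,z_k$, and the gates for $R_{k-1}(X_k,Y_k)$ and $R_k(X_k,Z_k)$. The errors of these formulas are $E_k^Y$ and $E_k^Z$.

Let $V_k^Y$ be $E_k^Y$ plus the complement of the output bit, and define $V_k^Z$ in the same way. Write $|\cdot|$ for the Hamming distance. The function $Q$ is the sum of $C^3E_0$ and of the following terms, for $k=1,\dots,\bar k$:

$$\begin{aligned}
&\text{evaluation:}&&C^{2k-1}\big[E_k^Y+E_k^Z\big],\\
&\text{copy:}&&C^{2k}\big[z_{k-1}\big(|Y_k-Z_{k-1}|+|Z_k-Z_{k-1}|\big)\big],\\
&\text{input:}&&C^{2k+2}\big[(1-y_k)|X_{k-1}-X_k|+y_k|X_{k-1}-Y_k|\big],\\
&\text{lock:}&&C^{2k+3}\big[y_k(2V_k^Y-1)+z_k(2V_k^Z-1)\big].
\end{aligned}$$

Each bracket, and also $E_0$, is a sum of functions of at most four bits. We choose $C\ge16$ so that, in each of them, the supremum norms of these functions add up to at most $C/16$. We then rewrite $Q$ in $\pm1$ variables.

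Each power of $C$ multiplies at most two terms. So, under one flip, the terms of weight smaller than $C^e$ change altogether by at most $C^e/2$. A variable of level $k$ occurs only in terms of weight at most $C^{2k+4}$. The absolute coefficients of a function of four bits add up to at most four times its supremum norm. Hence such a variable has $\deg_i\le C^{2k+5}$.

Since $\frac12C^{2k-1}>4C^{-7}C^{2k+5}$, a $4C^{-7}$-stable point has the following property:

> No flip of a level-$k$ variable lowers a term of weight $C^e\ge C^{2k-1}$ by $C^e$ or more while leaving unchanged all the other terms of weight at least $C^e$.

We apply this property repeatedly.

(a) For $y_k$ and $z_k$, the heaviest term is the lock term. Hence $y_k=1$ if and only if $V_k^Y=0$, and $z_k=1$ if and only if $V_k^Z=0$.

(b) For the bits of $X_{k-1}$, the heaviest term is the input term of level $k$. Hence $X_{k-1}=X_k$ if $y_k=0$, and $X_{k-1}=Y_k$ if $y_k=1$.

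(c) For the gates of level $0$, the heaviest term is $C^3E_0$. Hence $Z_0=S(X_0)$.

We prove by induction that $z_k=1$ and $R_k(X_k,Z_k)$ holds. For $k=0$ this follows from (c). Assume it for $k-1$.

Suppose that $y_k=0$. Flipping a bit of $Y_k$ then changes only the copy and evaluation terms of level $k$, so $Y_k=Z_{k-1}$. Flipping a gate of its formula changes only the evaluation term, so $E_k^Y=0$. By (b), $X_{k-1}=X_k$, and the inductive hypothesis gives $V_k^Y=0$. This contradicts (a).

Therefore $y_k=1$. By (a) and (b), $R_{k-1}(X_k,Y_k)$ holds and $X_{k-1}=Y_k$. Consequently, $R_k(X_k,Z_{k-1})$ holds.

If $z_k=0$, the copy term of level $k+1$, when present, vanishes. The same argument then gives $Z_k=Z_{k-1}$ and $V_k^Z=0$, contradicting (a). So $z_k=1$ and $V_k^Z=0$, which completes the induction. In particular, $Z_{\bar k}$ is locally optimal. $\square$

The next step is to read stability from the diagonal of a Hessian. Let $Q$ have degree at most four, and let $1/\beta$ be a positive integer. We discard the variables with $\deg_i=0$ and scale $Q$ so that $\deg_i\le(\beta/256)^2$ for all $i$. Choose powers of two $r_i$ with $\deg_i\le r_i^2<4\deg_i$. Then $r_i\le\beta/128$.

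Put $p=4096\beta^{-3}$ and consider the Fejér kernel

$$\mathcal D(\theta)=\sum_{|j|<p}\Big(1-\frac{|j|}{p}\Big)e^{2\pi ij\theta},\qquad0\le\mathcal D(\theta)\le\frac1{4p\operatorname{dist}(\theta,\mathbb Z)^2}.$$

Let $\tau(\theta)=1-4\operatorname{dist}(\theta,\mathbb Z)$, and let $\sigma=\tau*\mathcal D$ be the convolution over one period. Let $b$ be the 1-periodic function with mean zero whose second derivative is given below. Both $\sigma$ and $b$ are even trigonometric polynomials, and

$$\sigma''(\theta)=8\big[\mathcal D(\theta-\tfrac12)-\mathcal D(\theta)\big],\qquad b''(\theta)=\mathcal D(\theta)+\mathcal D(\theta-\tfrac12)-2.$$

We have $|\sigma|\le1$, $|\sigma'|\le4$ and $|b'|\le4$. By the Cauchy-Schwarz inequality,

$$|\sigma-\tau|\le4\Big(\int_{-1/2}^{1/2}t^2\mathcal D(t)\,dt\Big)^{1/2}\le2p^{-1/2}.$$

Extending $Q$ multilinearly, we define

$$G(x)=Q\big(\sigma(x_1/r_1),\dots,\sigma(x_n/r_n)\big)+\beta\sum_{i=1}^nr_i^2\,b(x_i/r_i).$$

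Observe that $\nabla G(0)=0$ and $|\partial_iG|\le8r_i\le\beta/16$.

**Lemma 3.** *Suppose that $\partial_i^2G(x)\ge-\beta/2$ for all $i$. Let $s_i$ be the value of $\tau$ at a point of $\frac12\mathbb Z$ nearest to $x_i/r_i$. Then $s$ is $4\beta$-stable.*

*Proof.* Put $\sigma_i=\sigma(x_i/r_i)$ and $\gamma_i=\partial_iQ(\sigma_1,\dots,\sigma_n)/r_i^2$, so that $|\gamma_i|\le1$. Let $d_i\le\frac14$ be the distance from $x_i/r_i$ to $\frac12\mathbb Z$. Since $Q$ is multilinear,

$$\partial_i^2G(x)=(\beta-8s_i\gamma_i)\,\mathcal D(d_i)+(\beta+8s_i\gamma_i)\,\mathcal D(\tfrac12-d_i)-2\beta.$$

The middle term is at most $36/p\le\beta/2$. Therefore $(\beta-8s_i\gamma_i)\mathcal D(d_i)\ge\beta$. This implies $s_i\gamma_i<\beta/8$ and $\mathcal D(d_i)\ge\beta/9$. Hence $d_i\le\frac32(p\beta)^{-1/2}$ and

$$|\sigma_i-s_i|\le4d_i+2p^{-1/2}\le8(p\beta)^{-1/2}=\beta/8.$$

Since $\partial_iQ$ has degree at most three, $|\partial_iQ(s)/r_i^2-\gamma_i|\le3\beta/8$. Flipping $s_i$ therefore decreases $Q$ by $2s_i\partial_iQ(s)\le\beta r_i^2\le4\beta\deg_i$. $\square$

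The following lemma produces exponentially many periods with $2k$ inequalities. For integers $k,q\ge2$, define

$$a_0=\frac{k+1}{2(q-1)},\qquad\alpha_j=a_0+\frac{j+1}2,\qquad a_j=2^j\alpha_{j-1}\ \ (j\ge1),\qquad\Pi=2qa_0,$$

$$\mathcal P_k=\big\{(v_0,\dots,v_k)\ \big|\ v_{j-1}\ge|v_j-2^{j-1}|\ \text{ for }1\le j<k,\ \ v_{k-1}\ge|v_k|\big\}.$$

Let $\chi$ be the indicator function of $\mathbb Z+[-\frac1{2q},\frac1{2q}]$.

**Lemma 4.** *The function $W(\theta)=\frac12\operatorname{dist}\big((-a_0,\dots,-a_{k-1},\Pi\theta),\mathcal P_k\big)^2$ satisfies*

$$W''(\theta)=\frac{\Pi^2}{k+1}\big(k+\chi(\theta)\big)\qquad\text{for almost all }|\theta|\le2^{k-2}.$$

*Proof.* Let $\varrho$ be the even 1-periodic function that equals $v(1-v)$ on $[0,1]$. Define the convex functions $U_0(v)=\frac12(v+a_0)^2$ and, for $1\le j<k$,

$$U_j(v)=\tfrac12(v+a_j)^2+\min\{U_{j-1}(w)\mid w\ge|v-2^{j-1}|\}.$$

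We claim that, up to an additive constant,

$$U_j(v)=\alpha_jv^2+a_0\varrho(v)\qquad\text{on }[0,2^j].$$

This is clear for $j=0$. If it holds for $j-1$, then $U_{j-1}$ has right derivative $a_0>0$ at zero, so it is increasing on $[0,\infty)$. The minimum is then attained at $w=|v-2^{j-1}|$. The linear terms cancel because $a_j=2^j\alpha_{j-1}$, and the claim follows.

Therefore $W(\theta)=V(\Pi\theta)$, where

$$V(t)=\min_v\big\{\tfrac12(v-t)^2+U_{k-1}(|v|)\big\}.$$

If $v(t)$ is the minimizer, then $V'(t)=t-v(t)$. On $(-2^{k-1},2^{k-1})$, the function $U_{k-1}(|v|)$ has second derivative $k$ between consecutive integers. At an integer $i$, its subdifferential is $2\alpha_{k-1}i+[-a_0,a_0]$.

Since $1+2\alpha_{k-1}=\Pi$, we have $v(t)=i$ when $|t-\Pi i|\le a_0$, and $v'(t)=1/(k+1)$ between these intervals. Thus $V''$ equals $1$ on the intervals and $k/(k+1)$ between them. Finally, $a_0/\Pi=1/(2q)$. $\square$

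**Theorem 2.** *Finding a weakly $(\varepsilon,\varepsilon)$-critical point of (4) on $[-1,1]^n$, with $f_0$ quadratic, $c$ affine and $\mathcal P$ a polyhedron given by inequalities, is PLS-hard. This holds even for instances in which:*

- *$1/\varepsilon$, the coefficients of $f_0$ and $c$, and $\operatorname{dist}(0,\mathcal P)$ are bounded by a polynomial in the size of the instance;*
- *$(\varepsilon,\varepsilon)$-critical points exist.*

*Proof.* Take $Q$ and $C$ from Lemma 2, put $\beta=C^{-7}$, and construct $G$. Expanding the products of trigonometric polynomials, we obtain

$$\nabla^2G(x)=\sum_{\mu=1}^N\omega_\mu\cos(2\pi\ell_\mu^Tx)\,\ell_\mu\ell_\mu^T,$$

where $N$ is polynomially bounded. Each $\ell_\mu\ne0$ has at most four nonzero entries, of the form $j/r_i$ with $j$ an integer and $|j|<p$. The numbers $\omega_\mu$ are rational multiples of powers of $\pi$. Since $|w_T|\le r_i^2$ for $i\in T$, we have $|\omega_\mu|\le4\pi^2r_i^2$ for every $i$ in the support of $\ell_\mu$.

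Let $R_\mu$ be the least power of two with $R_\mu\ge\|\ell_\mu\|_1+1$. Then $|\omega_\mu|R_\mu^2\le\Lambda$ for an integer $\Lambda=O(p^2)$. We set $q=160\,nN\Lambda/\beta$.

Fix $\mu$ and omit this index. Let $W$ be the function of Lemma 4 with $2^{k-2}=R$, and put $\Gamma=\Pi^2/(k+1)\ge1$. For $l=0,\dots,q-1$, compute rationals $\xi_l>0$ such that

$$\big|\Gamma\xi_l^2-2\Lambda-\omega R^2\cos(2\pi l/q)\big|\le\Lambda/q.$$

Consider the function

$$\sum_{l=0}^{q-1}\Big(\frac{\xi_l}{R}\Big)^2W(\ell^Tx-l/q)-\frac{\Gamma k\sum_l\xi_l^2+2\Lambda}{2R^2}(\ell^Tx)^2. \tag{8}$$

For almost every $x$, exactly one index $l$ satisfies $\chi(\ell^Tx-l/q)=1$. By Lemma 4, almost everywhere on a neighborhood of $\Omega$, the Hessian of (8) is $R^{-2}(\Gamma\xi_l^2-2\Lambda)\ell\ell^T$ for that index. This matrix differs from $\omega\cos(2\pi\ell^Tx)\ell\ell^T$ by at most $5\Lambda/q$.

Let $F$ be the sum of the $N$ functions (8), of $\frac\beta8\|x\|^2$, and of the linear function that makes $\nabla F(0)=0$. The last one is rational and is computed by projections on the sets $\mathcal P_k$. Then $F$ has the form (4), where $\mathcal P$ is a product of polyhedra $(\xi_l/R)\mathcal P_k$.

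The integers $k$ and $q$ are polynomially bounded, and $\xi_l=O(\sqrt\Lambda)$. The numbers $a_j$, $\Pi\|\ell\|$ and $\operatorname{dist}(0,\mathcal P_k)$ are at most $R$ times a polynomial in $k$. So the construction takes polynomial time, and the data satisfy the stated bounds.

By the choice of $q$, the map $\nabla F(x)-\nabla G(x)-\frac\beta4x$ is $\beta/(32n)$-Lipschitz near $\Omega$. It vanishes at the origin. Hence, for $x\in\Omega$ and $H\in\partial^2F(x)$,

$$\big\|\nabla F(x)-\nabla G(x)-\tfrac\beta4x\big\|\le\frac\beta{32},\qquad\big\|H-\nabla^2G(x)-\tfrac\beta4I\big\|\le\frac\beta{32}. \tag{9}$$

Put $\varepsilon=\beta/16$ and let $x$ be weakly critical. If $|x_i|=1$, then (9) gives

$$x_i\,\partial_iF(x)\ge\frac\beta4-\frac\beta{16}-\frac\beta{32}>\varepsilon,$$

which contradicts $\|g_P(x)\|\le\varepsilon$. So $x$ is interior. Applying the curvature condition to the coordinate directions and using (9), we get

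$$\partial_i^2G(x)\ge-\varepsilon-\frac\beta4-\frac\beta{32}>-\frac\beta2\qquad\text{for all }i.$$

By Lemmas 3 and 2, rounding $x$ produces a locally optimal cut.

Finally, a minimizer of $G+\frac\beta8\|x\|^2$ on $\Omega$ is interior, because $|\partial_iG|\le\beta/16$. By (9), all the points sufficiently close to it are $(\varepsilon,\varepsilon)$-critical for $F$. $\square$

**Remark.** The constraint $c(x)\in\mathcal P$ can also be written as a list of inequalities, and Theorem 1 applies to the PHR function of that list. Thus, two Augmented Lagrangians of the same quadratic program may lie on opposite sides of the classification.

## 5 Examples

**Example 1:** *Acceptance of a global maximizer.* On $\Omega=[-1,1]$, let

$$F(x)=-\tfrac34x^2+\tfrac12(x_+)^2+\tfrac12((-x)_+)^2=-\tfrac14x^2.$$

This is the PHR function of the minimization of $-\frac34x^2$ subject to $x\le0$ and $-x\le0$, with $\rho=1$ and null multipliers. For every $\varepsilon_{\rm fun}\ge0$, the matrix (2) equals $\frac12$ when $|x|\le\varepsilon_{\rm fun}$. So the test of [1] accepts the global maximizer $x=0$. If $\varepsilon_{\rm hess}<\frac12$, Algorithm 2.1 can stop only at the global minimizers $\pm1$.

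**Example 2:** *The admissible range of $\varepsilon_{\rm fun}$.* Let $\Omega=[-n^{-1/2},n^{-1/2}]^n$ and $f_0(x)=-\frac12\|x\|^2$. Take the $m=2n$ functions $\pm\sqrt2\,x_i$. Assumption L holds with $K=2$, and $F(x)=\frac12\|x\|^2$.

Let $\varepsilon_{\rm grad}\le\varepsilon_{\rm hess}<1$, and suppose that $x$ passes the test (3) with $H=\nabla^2_{-t}F(x)$, where $t>0$. Each $x_i$ must be at a bound or satisfy $\sqrt2|x_i|\ge t$. Therefore,

$$\|g_P(x)\|=\|x\|\ge\min\{1,\,t\sqrt m/2\}.$$

Hence no point passes the test when $t>2\varepsilon_{\rm grad}/\sqrt m$. Theorem 1 reaches $t=\varepsilon_{\rm grad}/(16\sqrt m)$, which is within a constant factor of this limit.

## 6 Conclusions

For inequality and semidefinite constraints with bounded data and Lipschitz second derivatives, the curvature of the subproblem need not be overestimated. Delaying the curvature of the penalty term leaves a convex remainder with a small gradient. This is enough to certify all the generalized Hessians at once. For general polyhedra, no polynomial method can certify even weak criticality unless every problem in PLS is solvable in polynomial time.

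Our bounds are worst-case statements, and Algorithm 2.1 has not been tested numerically. We do not know whether the factor $\sqrt m$ in the evaluation bound is necessary, or whether Theorem 2 holds with a constant tolerance for normalized data. It would also be interesting to characterize the families of convex sets whose Augmented Lagrangians admit a polynomial method.
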